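# MORSE INDICES OF MIN-MAX CRITICAL POINTS AND THE HOMOTOPY GROUPS OF SPHERES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In the saddle point theorem of dimension $n\ge2$, for $C^2$ Palais–Smale functionals with non-degenerate critical points, the cohomotopic min-max level carries a point of Morse index at least $n$ and the homotopic level carries one of index at most $n$. We determine how far these bounds can be improved. In an infinite dimensional Hilbert space, a point of index $m$ can be the only critical point at the cohomotopic level if and only if $\pi_{m-1}(S^{n-1})\neq0$. At the homotopic level the possible indices are $2,\dots,n$. We also find all dimensions of the ambient space in which the cohomotopic level must carry a point of index $n$. Finally, the criterion $\pi_{m-1}(S^{n-1})\ne0$ remains exact for scalar semilinear Dirichlet problems in two settings: on cubes of suitable dimension, when $n\ge3$ and either $n$ is even or $m\le 2n-3$, and on a planar square, when $n$ is large compared with $m-n$.

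## 1. The three levels of the saddle point theorem

The geometry of Rabinowitz's saddle point theorem [17] gives rise to three natural min-max levels $\bar c\le\tilde c\le c$. They come from a cohomotopic, a homological and a homotopic family, all of the same dimension $n$. If the critical points are non-degenerate, these levels carry points whose Morse indices are respectively at least $n$, equal to $n$, and at most $n$. Estimates of this kind are due to Lazer–Solimini [10], Viterbo [23], Solimini [19] and Ghoussoub [5]; see also [1]. Fang [3] extended them to continuous functionals by means of two topological indices, $\mathrm{sad}$ and $\mathrm{sad}^*$. His Corollary 3.32 puts the three levels side by side. It gives a two-sided estimate $\mathrm{sad}(x)\le n\le \mathrm{sad}^*(x)$ at the level $c$, under the additional hypothesis $c=\bar c$.

Our purpose is to find out what is true without that hypothesis. In the non-degenerate case both one-sided bounds can be improved, and we give their optimal form. The answer at the cohomotopic level is not an inequality. In an infinite dimensional space every index $m\ge n$ is possible when $n=3$ or $4$. When $n\ge8$, the indices $n+3$ and $n+6$ are possible, while $n+4$ and $n+5$ are not.

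It is known that different min-max procedures can give different values. The distinction between homotopical and homological linking is classical. Wei [24] studies the dependence of homological levels on the coefficient ring, and Fokma–Portegies [4] compare two topological spectra of even functionals. We know of no earlier determination of the indices that are possible at $\bar c$ or at $c$.

The present section contains the restrictions on the index. In Section 2 we show that there are no others if the space has large dimension. Section 3 treats small codimension, where further rigidity appears. In Section 4 we realize the cohomotopic examples, in the ranges stated in the abstract, by scalar elliptic equations.

Throughout, $E=Y\oplus Z$ is an orthogonal splitting of a real Hilbert space, with
$$2\le n=\dim Y<\infty,\qquad 0\le d=\dim Z\le\infty .$$
The closed unit ball of $Y$ is $B_Y$ and its boundary is $S$. We say that a metric space containing $S$ *retracts* if it has a retraction onto $S$. By the homotopy extension theorem, this holds exactly when it has a map to $S$ whose restriction to $S$ has degree $\pm1$. The property is therefore invariant under homotopy equivalences that fix $S$. The families of [3, Section 3.5] can be written as
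$$\begin{aligned}
\mathcal F&=\{h(B_Y)\,;\ h\in C(B_Y;E),\ h=\mathrm{id}\text{ on }S\},\\
\tilde{\mathcal F}&=\{A\supset S\,;\ A\text{ compact},\ [S]=0\text{ in }H_{n-1}(A;\mathbb Q)\},\\
\bar{\mathcal F}&=\{A\supset S\,;\ A\text{ compact},\ A\text{ does not retract}\}.
\end{aligned}$$
For a functional $\varphi$ on $E$, let $c$, $\tilde c$ and $\bar c$ be the values of $\inf_A\max_A\varphi$ over these three families. We have $\mathcal F\subset\tilde{\mathcal F}\subset\bar{\mathcal F}$, and every member of $\bar{\mathcal F}$ meets $Z$. Hence
$$\inf\varphi(Z)\le\bar c\le\tilde c\le c .$$
We write $\varphi^a=\{\varphi\le a\}$, and $K_a$ is the set of critical points at the level $a$.

DEFINITION 1.1. A functional $\varphi\in C^2(E)$ is *admissible* if

(a) $\sup\varphi(S)\le0\le\inf\varphi(Z)$ and $\bar c>0$;

(b) $\varphi$ satisfies the Palais–Smale condition;

(c) the Hessian of $\varphi$ is invertible at every critical point with positive value.

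For such a functional the three levels are critical values, by the min-max principle. In what follows, the condition $\pi_{m-1}(S^{n-1})\ne0$ is understood to include $2\le m<\infty$. It implies $m\ge n$.

THEOREM 1.2. *Let $\varphi$ be admissible. Then:*

*(1) $K_{\bar c}$ contains a point whose Morse index $m$ satisfies $\pi_{m-1}(S^{n-1})\ne0$;*

*(2) $K_c$ contains a point whose Morse index $k$ satisfies $2\le k\le n$.*

We use the cell attachment theorem of Morse theory ([13], [1, Chapter I, Section 4]). Points of infinite index do not appear in it, because an infinite dimensional ball deformation retracts onto its boundary.

LEMMA 1.3. *Let $\varphi$ be admissible and $a>0$. For small $\epsilon\in(0,a)$, the value $a-\epsilon$ is regular and there are disjoint embedded closed discs $D_1,\dots,D_s$, one for each point of $K_a$ of finite index and of dimension equal to that index, such that $D_j\cap\varphi^{a-\epsilon}=\partial D_j$ and*
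$$X=\varphi^{a-\epsilon}\cup D_1\cup\dots\cup D_s$$
*is a deformation retract of $\varphi^{a+\epsilon}$.*

PROOF OF THEOREM 1.2. (1) Apply the lemma with $a=\bar c$, and let $r:\varphi^{\bar c+\epsilon}\to X$ be a retraction. Choose $A\in\bar{\mathcal F}$ inside $\varphi^{\bar c+\epsilon}$ and put
$$P=\big(r(A)\cap\varphi^{\bar c-\epsilon}\big)\cup\bigcup_j\partial D_j,\qquad P'=P\cup\bigcup_jD_j. \tag{1.1}$$
These sets are compact and contain $S$. The set $P$ retracts, because $\max\varphi(P)<\bar c$. The set $P'$ does not, because $r$ maps $A$ into $P'$ and fixes $S$. So a retraction of $P$ fails to extend over some $D_j$. As $S$ is path connected, $m=\dim D_j$ is at least $2$. The restriction of the retraction to $\partial D_j$ then gives a non-zero element of $\pi_{m-1}(S)$.

(2) Apply the lemma with $a=c$. The inclusion of $S$ extends to a map $h:B_Y\to X$, but it does not extend to a map into $\varphi^{c-\epsilon}$. Suppose that no $D_j$ has dimension in $\{2,\dots,n\}$. By general position we may push $h$ off the interiors of the discs of dimension greater than $n$, keeping it fixed on $S$. Then $h$ takes values in the union $X'$ of $\varphi^{c-\epsilon}$ and the discs of dimension $0$ and $1$.

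Let $G$ be the component of $\varphi^{c-\epsilon}$ containing $S$. It is relatively open and path connected, since $\varphi^{c-\epsilon}$ is a manifold with boundary. Send the other components and the $0$-discs to one point of $G$, and extend over the $1$-discs by paths in $G$. This is a retraction of $X'$ onto $G$. Composing it with $h$ gives a contradiction. ∎

## 2. The possible indices in large codimension

We now show that Theorem 1.2 is optimal, and that the indices at the two levels can be chosen independently.

THEOREM 2.1. *Suppose that $\pi_{m-1}(S^{n-1})\neq0$, that $2\le k\le n$, and that $\dim E\ge2m+2$. Then there is an admissible $\varphi\in C^\infty(E)$ with finitely many critical points, all non-degenerate, such that*
$$\max\varphi(S)<0<\inf\varphi(Z)\le\bar c<\tilde c<c,$$
*and $K_{\bar c}$, $K_{\tilde c}$, $K_c$ are single points, of Morse indices $m$, $n$, $k$ respectively.*

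Say that $m$ *occurs at $\bar c$* if, for some admissible functional on $E$, the set $K_{\bar c}$ is a single point of index $m$. We use the same terminology for $c$.

COROLLARY 2.2. *If $d=\infty$, then $m$ occurs at $\bar c$ if and only if $\pi_{m-1}(S^{n-1})\ne0$. In particular:*

*(1) for $n=2$, only $m=2$ occurs;*

*(2) for every $n\ge3$ infinitely many $m$ occur, and for $n=3,4$ every $m\ge n$ occurs;*

*(3) for $n\ge8$, the indices $m\le n+7$ that occur are $n,\ n+1,\ n+2,\ n+3,\ n+6,\ n+7$.*

Assertion (2) uses two known results. By Serre [18], a sphere of dimension at least $2$ has infinitely many non-zero homotopy groups. By Ivanov–Mikhailov–Wu [9], $\pi_i(S^2)\ne0$ for all $i\ge2$, and hence $\pi_i(S^3)\neq0$ for all $i\ge3$. Assertion (3) is read from the tables in [22].

At a non-degenerate point of finite positive index, both $\mathrm{sad}$ and $\mathrm{sad}^*$ equal the Morse index [3, Theorem 4.5]. We therefore obtain the following.

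COROLLARY 2.3. *Let $n\ge3$, $d=\infty$ and $m_0>n$. There is a smooth functional satisfying the hypotheses of [3, Corollary 3.32] for which $K_c=\{x\}$, $K_{\bar c}=\{y\}$, and*
$$\mathrm{sad}^*(x)=2,\qquad \mathrm{sad}(y)\ge m_0 .$$
*Thus, without the assumption $c=\bar c$, the estimate $\mathrm{sad}\le n\le\mathrm{sad}^*$ can fail at both levels at once.*

The proof of Theorem 2.1 rests on two lemmas from standard handle theory [11]. A *block* in $\mathbb R^N$ or $S^N$ is a compact smooth $N$-dimensional submanifold with boundary. For two blocks we write $W\prec_\lambda W'$ if $W\subset\operatorname{int}W'$ and the cobordism $W'\setminus\operatorname{int}W$ from $\partial W$ to $\partial W'$ has a Morse function with exactly one critical point, of index $\lambda$. We shall use the following fact repeatedly.

(H) Let $1\le\lambda<N$, and let $D$ be a smooth $\lambda$-disc that meets $W$ exactly along $\partial D$, transversally to $\partial W$. Then $W\cup D$ has arbitrarily thin neighborhoods $W'$ that deformation retract onto it and satisfy $W\prec_\lambda W'$.

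Indeed, a tubular neighborhood of $D$ is a handle of index $\lambda$ attached to $W$.

LEMMA 2.4. *Let $\mathbb R^N=Y\oplus Z_0$. Let $W_1,\dots,W_r$ be blocks with $S\subset\operatorname{int}W_1$ and $W_i\subset\operatorname{int}W_{i+1}$. Then there is a smooth Morse function $g$ on $\mathbb R^N$ such that:*

*(i) $g<0$ on $S$, $g>0$ on $Z_0$, and $g(x)=|x|^2$ for large $|x|$;*

*(ii) for $1\le i\le r$, the value $i$ is regular and $\{g\le i\}=W_i$;*

*(iii) if $W_i\prec_\lambda W_{i+1}$, then $g^{-1}([i,i+1])$ contains exactly one critical point, and its index is $\lambda$.*

PROOF. Let $W_0\subset\operatorname{int}W_1$ be a closed tubular neighborhood of $S$ that misses $Z_0$. Let $W_{r+1}$ be a ball about $0$, of radius $R>\sqrt r$, containing $W_r$ in its interior. Choose Morse functions on $W_0$ and on the cobordisms $W_{i+1}\setminus\operatorname{int}W_i$ [11, Theorem 2.5], using a function with one critical point whenever (iii) requires it. Normalize them to have the boundary values $0,1,\dots,r,R^2$, the first being negative on $\operatorname{int}W_0$. Outside $W_{r+1}$ take $|x|^2$. After adjustments in collars of the boundaries, which create no critical points, these functions fit together smoothly [11, Lemma 3.7]. ∎

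Suppose now that $Z=Z_0\oplus Z'$, and put
$$\varphi(x+z)=g(x)+\|z\|^2\qquad(x\in\mathbb R^N,\ z\in Z'). \tag{2.1}$$
This functional is admissible, and $\max\varphi(S)<0<\inf\varphi(Z)$. Its critical points and their indices are those of $g$, and $W_i$ is a retract of $\varphi^i$. Consequently:

- if $W_i$ retracts and $W_{i+1}$ does not, then $\bar c\in[i,i+1]$;
- if $[S]$ is non-zero in the rational homology of $W_i$ and zero in that of $W_{i+1}$, then $\tilde c\in[i,i+1]$;
- if $S$ is null-homotopic in $W_{i+1}$ but not in $W_i$, then $c\in[i,i+1]$.

In each case, if also $W_i\prec_\lambda W_{i+1}$, then the level lies in $(i,i+1)$ and carries exactly one critical point, of index $\lambda$.

LEMMA 2.5. *Let $S=X_0\subset X_1\subset\dots\subset X_r$, where $X_i$ is obtained from $X_{i-1}$ by attaching one cell of dimension $\lambda_i\ge1$. Let $\mu=\max(n-1,\lambda_1,\dots,\lambda_r)$, and let $Y\subset\mathbb R^N$ with $N\ge2\mu+2$. Then there are blocks*
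$$W_0\prec_{\lambda_1}W_1\prec_{\lambda_2}\dots\prec_{\lambda_r}W_r$$
*in $\mathbb R^N$ with $S\subset\operatorname{int}W_0$, and homotopy equivalences $X_i\to W_i$ that fix $S$.*

PROOF. Let $W_0$ be a tubular neighborhood of $S$, and suppose that $W=W_{i-1}$ has been constructed. It is a union of handles of index at most $\mu$. By the dual decomposition, $W$ is obtained from $\partial W$, up to homotopy, by attaching cells of dimension at least $N-\mu\ge\mu+2$. The same cells build $\mathbb R^N$ from $C=\mathbb R^N\setminus\operatorname{int}W$. Hence the pair $(W,\partial W)$ and the space $C$ are $\mu$-connected.

The attaching map of the next cell, transported to $W$, is therefore homotopic to a map into $\partial W$, and this map extends to a map of the $\lambda_i$-disc into $C$. Since $N\ge2\lambda_i+1$, general position makes it a smooth embedding which meets $\partial W$ transversally and only along its boundary. Now apply (H). ∎

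PROOF OF THEOREM 2.1. We construct complexes $S\subset X_1\subset\dots\subset X_5$. Let $\iota$ denote the homotopy class of the inclusion of $S$. When $n=2$, sums of homotopy classes are to be read as products.

If $m>n$, choose $0\ne\alpha\in\pi_{m-1}(S)$ and put $X_1=S$ and $X_2=S\cup_\alpha e^m$. If $m=n$, let $X_1=S\vee S'$, where $S'$ is a second $(n-1)$-sphere with class $\iota'$, and obtain $X_2$ by attaching an $n$-cell along $\iota-2\iota'$. In both cases $X_1$ retracts and $X_2$ does not. In the second case this is because every map $X_2\to S$ has even degree on $S$. In both cases $[S]\ne0$ in $H_{n-1}(X_2;\mathbb Q)$.

Put $p=k-1$ and $q=n-p$, so that $1\le p,q\le n-1$. Let $T=S^p\vee S^q$, and let $w\in\pi_{n-1}(T)$ be the Whitehead product, that is, the attaching map of the top cell of $S^p\times S^q$. Define
$$X_3=X_2\vee T,\qquad X_4=X_3\cup_{\iota-w}e^n,\qquad X_5=X_4\cup e^k,$$
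where the last cell is attached along $S^p$.

The class $w$ is null-homologous. Hence $[S]$ vanishes in the rational homology of $X_4$, although it does not vanish in that of $X_3$. The projection $T\to S^q$ extends to $S^p\times S^q$, so it kills $w$. It also extends to a homotopy equivalence $T\cup e^k\to S^q$. Hence $w$, and with it $\iota$, is trivial in $X_5$.

We claim that $\iota$ is not trivial in $X_4$. The cellular boundary operator is injective on the $n$-chains of $X_4$, so $H_n(X_4;\mathbb Z)=0$. The cells of $S^p$ and $S^q$ have coefficient zero in the cellular boundary of every cell. They therefore define classes $a\in H^p(X_4;\mathbb Z)$ and $b\in H^q(X_4;\mathbb Z)$ which restrict to the standard generators on $T$. If $\iota=w$ were trivial, the inclusion of $T$ would extend to a map $f:S^p\times S^q\to X_4$, and
$$\pm1=\big\langle f^*(a\smile b),[S^p\times S^q]\big\rangle=\big\langle a\smile b,f_*[S^p\times S^q]\big\rangle=0 .$$
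This proves the claim.

All the cells used have dimension between $1$ and $m$. Apply Lemma 2.5 with $N=2m+2$, adding the cells one at a time, and keep the blocks corresponding to $X_1,\dots,X_5$. They satisfy
$$W_1\prec_mW_2\subset\operatorname{int}W_3,\qquad W_3\prec_nW_4\prec_kW_5 .$$
For the functional (2.1) we get $\bar c\in(1,2)$, $\tilde c\in(3,4)$ and $c\in(4,5)$, with the required critical points. ∎

## 3. The possible indices in small codimension

At the homotopic level, one extra dimension already allows every index permitted by Theorem 1.2. The cohomotopic level is more rigid, and the case $n=3$ is exceptional.

THEOREM 3.1. *Given $n$ and $d$, the following are equivalent:*

*(1) every admissible functional has a critical point of index $n$ at the level $\bar c$;*

*(2) $n=2$, or $n=3$ and $d\le1$, or $n\ge4$ and $d\le3$.*

*When (2) fails, the index $n+1$ occurs at $\bar c$.*

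THEOREM 3.2. *If $d\ge1$, then $k$ occurs at $c$ if and only if $2\le k\le n$.*

The rigidity comes from the next lemma. It extends Hopf's theorem on maps into spheres by two dimensions, for subsets of Euclidean space.

LEMMA 3.3. *Suppose that $d\le1$, or that $n\ge4$ and $d\le3$. If $W$ is a block in $\mathbb R^{n+d}$, then every $u\in H^{n-1}(W;\mathbb Z)$ is the pull-back of the generator under a map $W\to S^{n-1}$.*

PROOF. Every component of $W$ has non-empty boundary, so $W$ is homotopy equivalent to a finite complex $K$ of dimension at most $n+d-1$. A cellular cocycle representing $u$ defines a map from the $(n-1)$-skeleton to $S^{n-1}$ which extends over the $n$-cells. This settles the case $d\le1$.

Let $d\in\{2,3\}$ and $n\ge4$, and put $U=S^{n+d}\setminus W$. Spanier–Whitehead duality [20, Chapter 14] identifies the following two Hurewicz maps, the first defined on stable cohomotopy and the second on stable homotopy:
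$$\tilde\pi_s^{\,n-1}(W)\to\tilde H^{n-1}(W;\mathbb Z),\qquad \tilde\pi^s_d(U)\to\tilde H_d(U;\mathbb Z).$$
The second map is onto. Indeed, every integral homology class of dimension at most $3$ is represented by a map from a closed oriented smooth manifold [21]. Such a manifold is stably parallelizable [12], and framed bordism is stable homotopy. Thus $u$ is induced by a stable map $\beta$ from $K$ to $S^{n-1}$.

By Freudenthal's theorem, a stable map to $S^{n-1}$ from a complex of dimension at most $2n-3$ is represented by an actual map. Since $n+1\le2n-3$, the restriction of $\beta$ to the $(n+1)$-skeleton is represented by a map $f$. The obstruction to extending $f$ over an $(n+2)$-cell lies in $\pi_{n+1}(S^{n-1})$. It is stably trivial, because $\beta$ is defined on all of $K$. But $\pi_{n+1}(S^{n-1})\cong\mathbb Z/2$ maps isomorphically onto the second stable stem [22]. So $f$ extends to $K$, and the extension induces $u$. ∎

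We shall also use two unknotting theorems. By the disc theorem [8, Chapter 8], the boundary of any smooth $n$-disc in $\mathbb R^N$ is carried onto $S$ by a diffeomorphism of $\mathbb R^N$. By Haefliger [6], all smooth embeddings $S^j\to\mathbb R^N$ are isotopic when $2N>3(j+1)$. In particular, this holds for $S^2$ in $\mathbb R^5$.

PROOF OF THEOREM 3.1. Assume (2). If $n=2$, then (1) follows from Theorem 1.2. Otherwise consider the compact sets $P\subset P'$ of (1.1), and suppose that no disc $D_j$ has dimension $n$. Then the integral Čech group $\check H^n(P',P)$ vanishes. A retraction of $P$ gives a class in $\check H^{n-1}(P)$ which restricts to the generator on $S$. This class extends to $P'$. By continuity of Čech cohomology, it extends further to some block $W\supset P'$. Lemma 3.3 gives a map $W\to S$ of degree one on $S$. Hence $P'$ retracts, which is a contradiction.

Now suppose that (2) fails. By Lemma 2.4 and (2.1), it suffices to treat the cases $n=3$, $d=2$ and $n\ge4$, $d=4$. In each we must find blocks $W_1\prec_{n+1}W_2$ in $\mathbb R^{n+d}$, with $S\subset\operatorname{int}W_1$, such that $W_1$ retracts and $W_2$ does not.

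CASE 1: $n=3$, $d=2$. Embed $M=S^2\times S^2$ in $\mathbb R^5$ as the boundary of a tubular neighborhood of a round $2$-sphere. Let $W_1$ be a thin regular neighborhood of the complement of an open $4$-disc in $M$. Applying (H) to the disc $M\setminus\operatorname{int}W_1$, we get $W_1\prec_4W_2$ with $W_1\simeq S^2\vee S^2$ and $W_2\simeq M$.

By general position, the class $(2,3)\in\pi_2(W_1)=\mathbb Z^2$ is represented by an embedded sphere in $\operatorname{int}W_1$. After a diffeomorphism of $\mathbb R^5$, this sphere is $S$. A map $W_1\to S$ with degrees $a$ and $b$ on the two factors has degree $2a+3b$ on $S$. The choice $(a,b)=(-1,1)$ shows that $W_1$ retracts. For a map defined on $W_2$, the pulled-back generator has square zero, so $2ab=0$. Then $2a+3b\neq\pm1$, and $W_2$ does not retract.

CASE 2: $n\ge4$, $d=4$. Put $N=n+4$. Assigning to a complex line its orthogonal projection embeds $M=\mathbb{CP}^2$ in a $7$-sphere in the space of Hermitian $3\times3$ matrices of trace one. Hence $M\subset S^N$. Let $U_2$ be a closed tubular neighborhood of $M$.

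The line $\mathbb{CP}^1$ lifts to the sphere bundle $\partial U_2$, whose fibre is $S^{n-1}$. The complement of $M$ is $2$-connected, since the codimension is at least $4$. As $N\ge8$, the lifted sphere bounds an embedded $3$-disc $D$ outside $\operatorname{int}U_2$, as in (H). Take the fibre of $U_2$ over a point of $M\setminus\mathbb{CP}^1$, and enlarge it slightly to an $n$-disc $\Delta$ whose boundary $\Sigma$ misses $U_2\cup D$. By (H) there is a block $U_1$, disjoint from $\Sigma$, with $U_2\prec_3U_1$ and
$$U_1\simeq\mathbb{CP}^2/\mathbb{CP}^1=S^4 .$$
Put $W_i=S^N\setminus\operatorname{int}U_i$. Reading the cobordism backwards gives $W_1\prec_{N-3}W_2$, and $N-3=n+1$.

By Alexander duality, $W_1$ has the integral homology of $S^{n-1}$. The class $[M]$ generates $H_4(U_1)$, and $\Sigma$ links $M$ once. So $\Sigma\to W_1$ is a homology isomorphism. All the obstruction groups $H^{i+1}(W_1,\Sigma;\pi_i(\Sigma))$ vanish, and $W_1$ retracts onto $\Sigma$.

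Suppose that $W_2$ retracts onto $\Sigma$. Restricting to $\partial W_2=\partial U_2$, we obtain a map from the normal sphere bundle of $M$ to $S^{n-1}$ which has degree $\pm1$ on the fibres. It induces a map from the Thom space to $S^n$ which pulls the generator back to the mod $2$ Thom class. Then $Sq^2$ vanishes on that class, so the normal bundle has $w_2=0$. This is false, because its $w_2$ equals $w_2(\mathbb{CP}^2)\ne0$ [12].

Finally, remove a point of $M\setminus\Delta$ from $S^N$. The blocks $W_i$ and the disc $\Delta$ then lie in $\mathbb R^N$, and the disc theorem carries $\Sigma$ onto $S$. ∎

PROOF OF THEOREM 3.2. The condition is necessary by Theorem 1.2. For the converse it suffices to work in $\mathbb R^{n+1}$. Let $p$, $q$, $T$ and $w$ be as in the proof of Theorem 2.1. Embed $M=S^p\times S^q$ as the boundary of a tube $D^{k}\times S^q\subset\mathbb R^{n+1}$. Let $\Delta\subset M\setminus T$ be a small $n$-disc. Remove from $M$ a smaller concentric open disc, and let $W_1\simeq T$ be a thin regular neighborhood of what remains.

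The sphere $\partial\Delta$ represents $w$, up to orientation. This class is non-trivial in $T$, by the cup product argument used above and the fact that $H_n(T)=0$. Apply (H) to the part of a disc $D^k\times\{\mathrm{pt}\}$ outside $\operatorname{int}W_1$, choosing the disc whose boundary is $S^p\subset T$. We get $W_1\prec_kW_2$ with $W_2\simeq T\cup e^k$, in which $w$ is trivial. Move $\partial\Delta$ onto $S$ by the disc theorem, and use Lemma 2.4 and (2.1). ∎

## 4. Application to scalar elliptic equations

One might hope that the functionals of differential equations are too special to show this behavior. We prove that, in a wide range of indices, they are not.

Let $\Omega=(0,\pi)^\nu$ with $\nu\ge2$, let $V\in C^\infty(\bar\Omega)$, and let $E=H^1_0(\Omega)$. Fix an $L^2$-orthonormal basis of Dirichlet eigenfunctions of $-\Delta+V$, ordered by eigenvalue. Let $Y$ be the span of the first $n$ and $Z$ the closed span of the others. We give $E$ an equivalent inner product for which $Y\perp Z$ and which is the $L^2$ product on $Y$. By a *Dirichlet functional* we mean a coercive functional
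$$\varphi(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2+H(x,u)\Big)\,dx,$$
where $H\in C^\infty(\bar\Omega\times\mathbb R)$ and $|H_{uu}|\le C(1+|u|^{\gamma-2})$ for some $2<\gamma<2^*$. Here $2^*=2\nu/(\nu-2)$, and $2^*=\infty$ if $\nu=2$. The critical points of $\varphi$ are the weak solutions of
$$-\Delta u+H_u(x,u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

THEOREM 4.1. *Let $m\ge n\ge3$, and assume that $n$ is even or that $m\le2n-3$. Take $V=0$. The following are equivalent:*

*(1) for some $\nu$, there is an admissible Dirichlet functional on $(0,\pi)^\nu$ for which $K_{\bar c}$ is a single point of index $m$;*

*(2) $\pi_{m-1}(S^{n-1})\neq0$.*

THEOREM 4.2. *Let $j\ge0$ and $n\ge j+3+(2j+4)(4j+7)$. The following are equivalent:*

*(1) for some $V$, there is an admissible Dirichlet functional on the square $(0,\pi)^2$ for which $K_{\bar c}$ is a single point of index $n+j$;*

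*(2) the $j$-th stable homotopy group of spheres $\pi_j^s$ is non-zero.*

We shall place a finite dimensional example in the kernel of a Schrödinger operator. Call functions $e_1,\dots,e_N$ *independent* if no non-zero homogeneous polynomial in them vanishes identically. The use of such kernels comes from the theory of realization of vector fields and jets in parabolic equations, developed by Poláčik, Rybakowski, Dancer and Prizzi [2], [14], [16]. For our purpose the realization has to be controlled globally, since $\bar c$ is an infimum over compact sets in the whole of $E$. The example must also survive the suspensions caused by the negative eigenvalues.

Write $\Sigma^lW$ for the $l$-fold suspension of $W$, that is, the join $W*S^{l-1}$.

PROPOSITION 4.3. *Suppose that $-\Delta+V$ has exactly $l\ge1$ negative eigenvalues, counted with multiplicity, and that the basis elements $e_1,\dots,e_N$ in its kernel are independent. Identify the kernel with $\mathbb R^N$ by this basis. Let $2\le n-l\le N$, and let $S_0$ be the unit sphere of $Y_0=\mathbb R^{n-l}$. Let $W_1\prec_\lambda W_2$ be blocks in $\mathbb R^N$ with $S_0\subset\operatorname{int}W_1$. Assume that $\Sigma^lS_0$ is a retract of $\Sigma^lW_1$ but not of $\Sigma^lW_2$.*

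*Then there is an admissible Dirichlet functional for which $K_{\bar c}$ is a single point of index $\lambda+l$.*

PROOF. Write $E=E_-\oplus E_0\oplus E_+$ for the negative, null and positive spaces of
$$Q(u)=\int_\Omega\big(|\nabla u|^2+Vu^2\big).$$
Choose the inner product so that these spaces are orthogonal, it is the $L^2$ product on $E_-\oplus E_0$, and $\|u\|^2=Q(u)$ on $E_+$. Then $Q(u)=\langle Lu,u\rangle$, where $L$ vanishes on $E_0$ and is invertible on $E_-\oplus E_+$. With $E_0=Y_0\oplus Z_0$ we have $Y=E_-\oplus Y_0$ and $Z=Z_0\oplus E_+$.

Let $g_*$ be the function on $E_0$ given by Lemma 2.4 for $S_0$, $W_1$ and $W_2$. Fix $R\ge3$ such that $g_*(\xi)=|\xi|^2$ for $|\xi|\ge R$. Fix $\eta\in(0,\frac14)$ such that $g_*<-2\eta$ on $S_0$, $g_*>2\eta$ on $Z_0$, and $g_*$ has only one critical point with value in $[1-3\eta,2+3\eta]$. Fix $2<\gamma<\min(4,2^*)$. We write $e=(e_1,\dots,e_N)$, and $B_R$ for the closed ball of radius $R$ in $E_0$.

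CLAIM 1. There are $F\in C^\infty(\bar\Omega\times\mathbb R)$ and $\delta,C,C'>0$ with $|F_{uu}|\le C'(1+|u|^{\gamma-2})$ and
$$F\ge\delta|u|^\gamma-C,\qquad uF_u-2F\ge\delta|u|^\gamma-C, \tag{4.1}$$
such that the function $g(\xi)=\int_\Omega F(x,\xi\cdot e(x))\,dx$ has the following properties:

(a) $|g-g_*|<\eta$ on $B_R$, and $\xi\cdot\nabla g(\xi)>0$ for $|\xi|\ge R$;

(b) all critical points of $g$ are non-degenerate, exactly one of them, $\xi_0$, has value in $[1-2\eta,2+2\eta]$, and $\xi_0$ has index $\lambda$.

Property (b) follows from (a) once $g$ is close enough to $g_*$ in $C^2(B_R)$. Approximate $g_*$ in $C^2(B_{R+2})$ by a polynomial $P_1$, and put
$$P(\xi)=P_1(\xi)+\big(|\xi|/(R+1)\big)^{2h}.$$
For a large integer $h$, the added term is small in $C^2(B_R)$, and its radial derivative dominates that of $P_1$ for $|\xi|\ge R+2$. For $R\le|\xi|\le R+2$ both radial derivatives are positive. So $P$ is as close to $g_*$ in $C^2(B_R)$ as we wish, and $\xi\cdot\nabla P>0$ for $|\xi|\ge R$.

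For each $i$, the monomials $e^\beta$ with $|\beta|=i$ are linearly independent. The moments $\int a_ie^\beta$ of a function $a_i\in C_c^\infty(\Omega)$ can therefore be prescribed arbitrarily. Hence
$$P(\xi)=\int_\Omega F_0(x,\xi\cdot e(x))\,dx,\qquad F_0(x,u)=\sum_{i<2b}a_i(x)u^i,$$
for suitable $a_i$ and an integer $b\ge2$. Fix $\tau>0$ so small that
$$P_\tau(\xi)=P(\xi)+\tau\int_\Omega(\xi\cdot e)^{2b}$$
is still close to $g_*$ in $C^2(B_R)$. This polynomial satisfies (a).

It remains to make the growth subcritical. Let $\chi$ be a smooth cut-off function equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $M\ge1$ choose a smooth even function $G_M$ such that
$$G_M(u)=u^{2b}\ \text{ for }|u|\le2M,\qquad uG_M'(u)\ge\gamma\,G_M(u)\ \text{ for all }u,$$
with equality in the second relation for $|u|\ge3M$. Such a function is obtained by prescribing $uG_M'/G_M$. It satisfies $G_M\ge|u|^\gamma-1$. Put
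$$F=F_1+\tau G_M,\qquad F_1(x,u)=\chi(u/M)F_0(x,u).$$
The bound on $F_{uu}$ is clear. Since $F_0$ has degree less than $2b$, for every $\theta>0$ we have
$$|F_1|+|u\,\partial_uF_1|\le\theta G_M+C_\theta$$
with $C_\theta$ independent of $M$. Taking $\theta$ small gives (4.1), with $\delta$ and $C$ independent of $M$. Consequently $uF_u\ge3\delta|u|^\gamma-3C$, and so $\xi\cdot\nabla g>0$ for $|\xi|\ge R_1$, where $R_1\ge R$ is independent of $M$. Now take $M$ so large that $|\xi\cdot e(x)|\le M$ for $|\xi|\le R_1$. Then $g=P_\tau$ on $B_{R_1}$, and Claim 1 follows.

For $\epsilon>0$ define
$$\Psi(u)=\int_\Omega F(x,u)\,dx,\qquad \Phi_\epsilon=\frac{Q}{2\epsilon}+\Psi .$$
The functional $\Psi$ is $C^2$, its gradient is compact, and $\Psi=g$ on $E_0$. By (4.1), $\Phi_\epsilon$ is coercive. Since $L$ differs from the identity by an operator of finite rank, $\Phi_\epsilon$ satisfies the Palais–Smale condition. The multiple $\epsilon\Phi_\epsilon$ is a Dirichlet functional, so it suffices to prove the remaining assertions for $\Phi_\epsilon$ with $\epsilon$ small.

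We record two estimates. If $D\subset E_0$ is closed, then
$$\liminf_{\epsilon\to0}\ \inf\Phi_\epsilon(D+E_+)\ge\inf g(D). \tag{4.2}$$
Indeed, suppose that $u_\epsilon=\xi_\epsilon+v_\epsilon\in D+E_+$ and that $\Phi_\epsilon(u_\epsilon)$ is bounded above along a sequence $\epsilon\to0$. By (4.1), $v_\epsilon\to0$ and $u_\epsilon$ is bounded in $L^\gamma$. So a subsequence converges in $E$ to some $\xi\in D$, and $\Phi_\epsilon(u_\epsilon)\ge\Psi(u_\epsilon)\to g(\xi)$.

If $A\subset E_-\oplus E_0$ is compact and meets $E_0$, then
$$\limsup_{\epsilon\to0}\ \max\Phi_\epsilon(A)\le\max g(A\cap E_0). \tag{4.3}$$
This holds because $\Phi_\epsilon\le\Psi$ on $A$, while $\Phi_\epsilon\to-\infty$ uniformly on the complement in $A$ of any neighborhood of $A\cap E_0$.

Note that $g\ge R^2-\eta$ outside $B_R$, by (a). Taking $D=Z_0$ and $A=S$, we get
$$\max\Phi_\epsilon(S)<0<\inf\Phi_\epsilon(Z)$$
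for small $\epsilon$.

CLAIM 2. For small $\epsilon$, the level $\bar c$ of $\Phi_\epsilon$ lies in $[1-2\eta,2+2\eta]$.

Let $S_-$ be the unit sphere of $E_-$. For a compact set $W\subset E_0$ put
$$\widehat W=\{t\xi+\sqrt{1-t^2}\,\omega\,;\ \xi\in W,\ \omega\in S_-,\ 0\le t\le1\}.$$
This is an embedded copy of the join $\Sigma^lW$. Moreover $\widehat W\cap E_0=W$ and $\widehat{S_0}=S$. By hypothesis $\widehat{W_2}\in\bar{\mathcal F}$, and (4.3) gives the upper bound.

For the lower bound, let $D=E_0\setminus\operatorname{int}W_1$. On this set $g\ge1-\eta$. By (4.2), it is enough to show that $E\setminus(D+E_+)$ retracts, for then every member of $\bar{\mathcal F}$ meets $D+E_+$. This complement projects onto the open set $O=O_1\cup O_2$ of $E_-\oplus E_0$, where
$$O_1=(E_-\setminus\{0\})\times E_0,\qquad O_2=E_-\times\operatorname{int}W_1 .$$
Let $W'\supset S_0$ be obtained from $W_1$ by removing a thin open collar of its boundary. Choose $t_0\in(0,1)$ with $tW'\subset\operatorname{int}W_1$ for $t_0\le t\le1$. Cover $\widehat{W'}$ by the relatively open sets $A_1=\{t<1\}$ and $A_2=\{t>t_0\}$. The three inclusions
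$$A_1\subset O_1,\qquad A_2\subset O_2,\qquad A_1\cap A_2\subset O_1\cap O_2$$
are homotopy equivalences: under the evident deformations they become the identity maps of $S_-$, $W'$ and $S_-\times W'$. By [7, Corollary 4K.2] and Whitehead's theorem, $\widehat{W'}\subset O$ is a homotopy equivalence. Since $\widehat{W'}$ retracts, so does $O$. Claim 2 follows.

We finally examine the critical points. Suppose that $\epsilon\to0$ along a sequence, and that $u_\epsilon$ is a critical point of $\Phi_\epsilon$ with positive value. Then
$$0<\Phi_\epsilon(u_\epsilon)=\Phi_\epsilon(u_\epsilon)-\tfrac12\Phi_\epsilon'(u_\epsilon)u_\epsilon=-\tfrac12\int_\Omega\big(u_\epsilon F_u(x,u_\epsilon)-2F(x,u_\epsilon)\big).$$
By (4.1), both $\|u_\epsilon\|_{L^\gamma}$ and $\Phi_\epsilon(u_\epsilon)$ are bounded. As $\Psi$ is bounded below, $Q(u_\epsilon)$ is bounded above. Hence $u_\epsilon$ is bounded in $E$.

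Let $\Pi$ be the projection onto $E_0$. The critical points of $\Phi_\epsilon$ are the zeros of
$$\Gamma(u,\epsilon)=Lu+\epsilon(I-\Pi)\nabla\Psi(u)+\Pi\nabla\Psi(u).$$
Thus $(I-\Pi)u_\epsilon=O(\epsilon)$ and $\Pi\nabla\Psi(u_\epsilon)=0$. A subsequence of $(u_\epsilon)$ therefore converges to a critical point $\xi$ of $g$. Since $Q(u_\epsilon)=O(\epsilon^2)$, we also have $\Phi_\epsilon(u_\epsilon)\to g(\xi)$.

Let $T_-$ and $T_+$ be the negative and positive spaces of $g''(\xi)$, so that $E_0=T_-\oplus T_+$. Along the subsequence, $\Psi''(u_\epsilon)\to\Psi''(\xi)$ in norm. For small $\epsilon$ the form $Q/\epsilon+\Psi''(u_\epsilon)$ is then negative definite on $E_-\oplus T_-$ and uniformly positive definite on $T_+\oplus E_+$. So $u_\epsilon$ is non-degenerate, of index $l+\dim T_-$. As the sequence was arbitrary, $\Phi_\epsilon$ is admissible for all small $\epsilon$.

If the points $u_\epsilon$ lie at the level $\bar c$, then Claim 2 and (b) force $\xi=\xi_0$. The non-empty sets $K_{\bar c}$ therefore shrink to $\xi_0$ as $\epsilon\to0$, and their points have index $l+\lambda$ for small $\epsilon$. The derivative
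$$D_u\Gamma(\xi_0,0)=L+\Pi\Psi''(\xi_0)$$
is block triangular, with invertible diagonal blocks $L|_{E_-\oplus E_+}$ and $g''(\xi_0)$. By the implicit function theorem, $\Gamma(\cdot,\epsilon)$ has only one zero near $\xi_0$. Hence $K_{\bar c}$ is a single point. ∎

PROOF OF THEOREM 4.1. Theorem 1.2 shows that (1) implies (2). Assume (2).

On $(0,\pi)^N$ the operator $-\Delta-(N+3)$ has the same eigenfunctions as $-\Delta$, and it has one negative eigenvalue. Its kernel is spanned by the functions
$$\cos x_i\prod_{h=1}^N\sin x_h\qquad(1\le i\le N).$$
These are independent, because $(\cos x_1,\dots,\cos x_N)$ fills an open set. So Proposition 4.3 is available with $l=1$ and with $N$ as large as we like. Put $s=n-2$. By Lemma 2.5, applied to $S_0=S^s$, it suffices to find finite complexes
$$S^s\subset X_1\subset X_2=X_1\cup e^{m-1},$$
built from $S^s$ with cells of positive dimension, such that $\Sigma S^s$ is a retract of $\Sigma X_1$ but not of $\Sigma X_2$.

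Suppose first that $m\le2n-3$. By Freudenthal's theorem, a non-zero element of $\pi_{m-1}(S^{n-1})$ is the suspension of some $\beta\in\pi_{m-2}(S^s)$. Take $X_1=S^s$ and $X_2=S^s\cup_\beta e^{m-1}$.

Suppose next that $n$ is even, so that $s\ge2$ is even. There need not be a non-zero suspension, and we use the James reduced product $J=J(S^s)$ instead. We need the following facts [7, Proposition 3.22 and Section 4.J]:

- $J$ has one cell in each dimension $is$, $i\ge0$;
- the canonical map $S^s\to\Omega\Sigma S^s$ into the loop space extends to a weak homotopy equivalence $J\to\Omega\Sigma S^s$;
- there are generators $x_i\in H^{is}(J;\mathbb Z)$ with $x_1^i=i!\,x_i$.

Choose $r$ with $rs\ge m$, and let $X_1$ be the $rs$-skeleton of $J$. Then
$$\pi_{m-2}(X_1)\cong\pi_{m-1}(S^{n-1}).$$
Obtain $X_2$ by attaching an $(m-1)$-cell along a non-zero element $\beta$ of this group.

By adjunction, $\Sigma X_i$ retracts onto $\Sigma S^s$ exactly when the canonical map extends to a map $X_i\to\Omega\Sigma S^s$. Such an extension exists for $X_1$. Let $f:X_1\to\Omega\Sigma S^s$ be any extension. Then $f^*x_1=x_1$. The cohomology is torsion free, so $f^*x_i=x_i$ for all $i\le r$. Thus $f$ is a homology isomorphism in degrees at most $rs$. Both spaces are simply connected, so $f$ induces an isomorphism on $\pi_{m-2}$. In particular $f_*\beta\ne0$, and $f$ does not extend to $X_2$. ∎

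For the square we need one more lemma. Independent kernels on planar domains are constructed in [16], and eigenfunctions with separated variables are used in [2]. We give a proof because the number of negative eigenvalues has to be prescribed.

LEMMA 4.4. *Let $N\ge2$ and $l\ge N(N-1)/2$. There is a smooth $V$ on $[0,\pi]^2$ such that $-\Delta+V$ has exactly $l$ negative Dirichlet eigenvalues and an $N$-dimensional kernel with an independent basis.*

PROOF. We take $V(x,y)=V_1(x)+V_2(y)$. For $V_1\in C_c^\infty(1,2)$, let $\mu_1<\mu_2<\cdots$ be the Dirichlet eigenvalues of $-d^2/dx^2+V_1$ on $(0,\pi)$. At $V_1=0$ the differential of $\mu_i$ is
$$v\mapsto\frac2\pi\int v(x)\sin^2(ix)\,dx .$$
These linear forms are linearly independent. Hence the values of $(\mu_1,\dots,\mu_N)$ cover a neighborhood of $(1,4,\dots,N^2)$. Choose $V_1$ so that $\mu_1>0$ and $\sqrt{\mu_1},\dots,\sqrt{\mu_N}$ are linearly independent over $\mathbb Q$.

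Any finite strictly increasing sequence is the beginning of the Dirichlet spectrum of a smooth potential on $[0,\pi]$. This follows from the explicit transformations of [15, Chapter 6], which move one eigenvalue at a time and preserve smoothness. Choose $V_2$ whose lowest eigenvalues are $-\mu_N,\dots,-\mu_1$ together with $l-N(N-1)/2$ further numbers in $(-\mu_2,-\mu_1)$.

The eigenvalues of $-\Delta+V$ are the sums of an eigenvalue for $V_1$ and an eigenvalue for $V_2$. The eigenvalue $-\mu_i$ contributes $i-1$ negative sums and one zero sum. Each of the further numbers contributes one negative sum. All remaining sums are positive. So there are $l$ negative eigenvalues, and the kernel has a basis $e_i=a_i(x)b_i(y)$, $1\le i\le N$. For $0<x<1$, the function $a_i$ is a non-zero multiple of $\sin(\sqrt{\mu_i}\,x)$.

Fix $y$ with all $b_i(y)\neq0$. A polynomial relation among the $e_i$ gives one among the functions $\sin(\sqrt{\mu_i}\,x)$ on $(0,1)$. By analyticity it holds for all real $x$. By Kronecker's theorem, the vectors $(\sin(\sqrt{\mu_i}\,x))_{i\le N}$ are dense in $[-1,1]^N$. Hence the polynomial is zero. ∎

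PROOF OF THEOREM 4.2. Since $n\ge j+3$, we have $\pi_{n+j-1}(S^{n-1})=\pi_j^s$. So (1) implies (2) by Theorem 1.2.

Conversely, choose $0\ne\beta\in\pi_{2j+2}(S^{j+2})=\pi_j^s$. Every suspension of $\beta$ is non-zero. Put
$$N=4j+8,\qquad l=n-j-3\ge N(N-1)/2 .$$
Apply Lemma 2.5 to $S^{j+2}\subset S^{j+2}\cup_\beta e^{2j+3}$. It gives blocks $W_1\prec_{2j+3}W_2$ in $\mathbb R^N$ which satisfy the hypothesis of Proposition 4.3. With the potential of Lemma 4.4, that proposition yields an admissible Dirichlet functional for which $K_{\bar c}$ is a single point of index $2j+3+l=n+j$. ∎

REMARK 4.5. Two questions are left open. For $n\ge3$ and a fixed finite $d$, we have not determined the complete list of indices that occur at $\bar c$. For odd $n$ and $m>2n-3$, the proof of Theorem 4.1 realizes the index $m$ whenever $\pi_{m-1}(S^{n-1})$ contains a non-zero suspension. We do not know whether scalar equations realize the other indices allowed by Theorem 1.2.
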